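# Momentum Stiefel Optimizer Is Globally Near-Optimal for Leading Eigenspaces of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is widely used for optimization on the Stiefel manifold, but its accelerated rates are typically proved only close to a solution. We give a global analysis for the leading eigenvalue problem. The optimizer of Kong, Wang and Tao (2023) is run with a constant learning rate, a predetermined momentum schedule, and polylogarithmically many tiny perturbations. From any starting point, it computes the $m$ leading eigenvalues to accuracy $\delta$, together with their eigenspace, in $\tilde O(\sqrt{L/\delta})$ iterations, where $L$ is the width of the spectrum. No eigengap is assumed, and the bound has no polynomial dependence on $m$ or on the dimension. Up to logarithms, it matches the lower bound for all algorithms based on matrix-vector products. The rate persists with mini-batch gradients. Conversely, no constant choice of learning rate and momentum accelerates this optimizer globally. The upper bound comes from a matrix-valued dissipation law: up to a kinetic correction, friction makes the entire Riemannian Hessian increase in the Loewner order.

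## 1 Introduction

Principal component analysis, electronic structure calculations and orthogonal neural networks all lead to optimization over $\mathsf{St}(n,m)=\{X\in\mathbb R^{n\times m}:X^\top X=I\}$. Kong, Wang and Tao (2023) derived a general-purpose momentum optimizer for this manifold from a damped mechanical system. They proved that it preserves the constraints, and that the underlying ODE converges near an isolated minimizer. Its speed was studied experimentally.

This article asks how much that optimizer accelerates when started far from the solution. We consider their benchmark,

$$\min_{X\in\mathsf{St}(n,m)}f(X)=-\tfrac12\operatorname{Tr}(X^\top AX),\qquad 1\le m<n,\tag{1}$$

where $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and $\lambda_1-\lambda_n\le L$.

There are three obstacles. The objective is not geodesically convex, and generically has $\binom nm$ critical subspaces. The iteration is nonlinear, so the Chebyshev polynomial arguments for eigensolvers do not apply. Finally, the usual analysis of saddle points tracks a scalar energy and certifies one escape at a time, which loses powers of $m$.

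Our strategy is to track a matrix instead. We show that friction stiffens the Hessian in the Loewner order, and that all of its most unstable directions stiffen simultaneously in expectation. The resulting guarantee has several features:

1. It is global. The initial point may even be a saddle point or a maximizer.
2. Its cost is optimal up to logarithms, jointly in the accuracy and in $m$.
3. It needs no eigengap, and no spectral information other than $L$.
4. It uses no restart, line search or deflation.
5. It covers stochastic gradients.

We also prove that constant hyperparameters cannot give such a guarantee. The analysis is specific to (1), and its logarithmic exponents are large and have not been optimized.

### 1.1 More on related work

**Acceleration on manifolds.** Zhang and Sra (2018) and Ahn and Sra (2020) assume geodesic strong convexity, which on a compact manifold can only hold locally. Kong and Tao (2024) obtain local rates on Lie groups. The closest work is Alimisis, Vary and Vandereycken (2024). Their Nesterov-type method solves (1) in $\tilde O(\mathrm{gap}^{-1/2})$ iterations, provided that it starts within $O(\mathrm{gap}^{3/4})$ of the optimum, knows the gap, and performs geodesic searches. Theorem 2 removes these three requirements.

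**Escaping saddle points.** We borrow the use of small random perturbations from work such as Jin, Netrapalli and Jordan (2018) and Criscitiello and Boumal (2023). Their $\tilde O(\epsilon^{-7/4})$ bounds concern approximate second-order stationarity of general functions, and do not give a square-root rate for (1).

**Dedicated eigensolvers.** Block Krylov methods attain the square-root rate with a growing basis (Musco and Musco, 2015). Power iteration with momentum attains it when tuned to $\lambda_{m+1}$ (De Sa et al., 2017; Aguié et al., 2026). These methods are built on linear recurrences. Our question is whether a general-purpose Riemannian optimizer can match them.

**Integrable systems.** Without friction, the dynamics for (1) is the Neumann system on the Stiefel manifold, introduced by Reyman and Semenov-Tian-Shansky. Its conserved spectra are classical (Moser, 1980; Fedorov and Jovanović, 2015). Theorem 1 describes what friction does to such invariants.

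## 2 Analysis of the Optimizer and Its Properties

**Notation.** We write $\|\cdot\|$ for the operator norm and $|\cdot|,\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Scalars added to matrices are multiples of the identity. The symbols $O,\lesssim,\asymp$ hide absolute constants, $c>0$ is an absolute constant, and $\tilde O$ also hides logarithms. A matrix-valued $O(\cdot)$ refers to the operator norm.

For a learning rate $\eta>0$, put $B=\eta(\lambda_1-A)$. Then (1) is equivalent to minimizing $\frac12\operatorname{Tr}(X^\top BX)$. Complete $X$ to an orthogonal matrix $\mathsf O=[X,X^\perp]$ and write

$$\mathsf O^\top B\,\mathsf O=\begin{pmatrix}P&C^\top\\ C&D\end{pmatrix},\qquad \mathcal HJ=DJ-JP\quad\big(J\in\mathbb R^{(n-m)\times m}\big).\tag{2}$$

In this frame, $C$ is the gradient and $\mathcal H$ is the Hessian on the Grassmann manifold.

### 2.1 Dissipation in continuous time

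Start the ODE of Kong et al. (2023) from rest. Since $X^\top BX$ is symmetric, the skew-symmetric component of its momentum stays zero. For every metric in their family, the ODE becomes

$$\dot X=V,\qquad \dot V=-\gamma(t)V-XV^\top V-(I-XX^\top)BX,\qquad X^\top V=0.\tag{3}$$

Transport the complement by $\dot X^\perp=-XV^\top X^\perp$, and let $Q=X^{\perp\top}V$.

**Theorem 1 (Matrix dissipation law).** Along (3),
$$\frac{d}{dt}(P+Q^\top Q)=-2\gamma\,Q^\top Q,\qquad \frac d{dt}(D-QQ^\top)=2\gamma\,QQ^\top .$$
Hence, for $\gamma\ge0$, the operator $J\mapsto\mathcal HJ-QQ^\top J-JQ^\top Q$ is nondecreasing in the Loewner order. *Proof is in Apdx. A.*

The trace of the first identity is the usual decay of energy. The matrix identity says more: apart from the kinetic term, stiffness gained in any direction is never lost.

### 2.2 Global acceleration in discrete time

We access $A$ through i.i.d. symmetric samples $\hat A$ with $\mathbb E\hat A=A$ and $|\hat A-A|\le\sigma$. Exact gradients correspond to $\sigma=0$. The skew-symmetric momentum again stays zero, so Algorithm 1 of Kong et al. (2023) reduces to steps 2 and 3 below with $\Xi_k=0$.

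> **Algorithm 1: Momentum (S)GD on $\mathsf{St}(n,m)$ with a schedule**
>
> **Hyperparameters:** $\delta\in(0,L]$ and $\varepsilon,p\in(0,\frac12)$. With absolute integer constants $\kappa_0,\kappa_1$, set
> $$\Lambda=\Big\lceil\kappa_0\log\frac{nL}{\delta\varepsilon p}\Big\rceil,\quad K=\Lambda^5,\quad R=\kappa_1\Lambda^4,\quad \eta=\frac1{16KL},\quad \bar s=\Big\lceil\log_4\frac{6L}\delta\Big\rceil.$$
> **Initialization:** any $X_0\in\mathsf{St}(n,m)$, and $U_0=0$.
>
> **Stage** $s=0,\dots,\bar s-1$ consists of $R$ rounds and uses
> $$\gamma=2^{-s-2},\quad \mu=1-\gamma,\quad N=\Lambda K/\gamma,\quad \zeta=\varepsilon\gamma^{3/2}/K^2 .$$
> Each **round** starts from the current $(X,U)$ and performs, for $k=0,\dots,N-1$:
>
> 1. Let $A_k$ average $1+\lfloor(2\Lambda\eta\sigma/\zeta)^2\rfloor$ fresh samples. If $k=0$, draw $\Xi_0$ uniformly from $\{\Xi:X_0^\top\Xi=0,\ |\Xi|\le\zeta\}$. Otherwise $\Xi_k=0$.
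> 2. $U_{k+\frac12}=\mu U_k+(I-X_kX_k^\top)A_kX_k+\Xi_k/\eta$, and $X_\dagger=X_k+\eta U_{k+\frac12}$.
> 3. $X_{k+1}=X_\dagger(X_\dagger^\top X_\dagger)^{-1/2}$, and $U_{k+1}=U_{k+\frac12}-\eta X_kU_{k+\frac12}^\top U_{k+\frac12}$.

**Theorem 2 (Global acceleration).** There are absolute constants $\kappa_0,\kappa_1$ for which the following holds with probability at least $1-p$, simultaneously for $s=1,\dots,\bar s$. Let $\delta_s=6L\,4^{-s}$, so that $\delta_{\bar s}\le\delta$. The iterate $X$ after $s$ stages satisfies:

1. For every $i\le m$, the $i$-th largest eigenvalue of $X^\top AX$ lies in $[\lambda_i-\delta_s,\lambda_i]$.
2. $\big|\mathbf 1_{(-\infty,\lambda_m-\delta_s)}(A)\,X\big|\le\varepsilon$ and $\big|\mathbf 1_{(\lambda_{m+1}+\delta_s,\infty)}(A)\,X^\perp\big|\le\varepsilon$.

These $s$ stages use $O\big(\Lambda^{10}\sqrt{L/\delta_s}\big)$ iterations and $O\big(\Lambda^{10}\sqrt{L/\delta_s}+\Lambda^{22}\sigma^2/(\delta_s\varepsilon)^2\big)$ samples. *Proof is in Apdx. F.*

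The proof has three steps, each concerning a single round.

**Preparation: a moving frame.** For $Q\in\mathbb R^{(n-m)\times m}$ with $\|Q\|<1$, let $S=(I-Q^\top Q)^{1/2}$, $\tilde S=(I-QQ^\top)^{1/2}$, and
$$\Omega(Q)=\begin{pmatrix}0&-Q^\top\\Q&0\end{pmatrix},\qquad \Phi(Q)=\begin{pmatrix}S&-Q^\top\\Q&\tilde S\end{pmatrix}.$$
The matrix $\Phi(Q)$ is orthogonal, has inverse $\Phi(-Q)$, and commutes with $\Omega(Q)$.

Put $W_k=\eta X_k^{\perp\top}U_{k+\frac12}$ and $Q_k=W_k(I+W_k^\top W_k)^{-1/2}$. Step 3 gives $X_{k+1}=X_kS_k+X_k^\perp Q_k$, so we may define the next complement by

$$\mathsf O_{k+1}=\mathsf O_k\Phi(Q_k).\tag{4}$$

Then $\eta U_{k+1}=X_{k+1}^\perp Q_kS_k^{-2}$. With $E_k=\eta(A-A_k)$, step 2 becomes

$$Q_kS_k^{-1}=\mu Q_{k-1}S_{k-1}^{-2}-C_k+\nu_k,\qquad \nu_k=X_k^{\perp\top}(\Xi_k-E_kX_k).\tag{5}$$

Index $-1$ refers to the last step of the preceding round. In the first round, $Q_{-1}=0$ and $\mathsf O_{-1}=\mathsf O_0$. Equations (4) and (5) are invariant under the *duality*
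$$(X,X^\perp,Q,B,\nu)\mapsto(X^\perp,X,-Q^\top,-B,-\nu^\top).$$

In Steps I–III we condition on the state at the start of the round. We also assume that the $E_k$ are independent, centered, and satisfy $|E_k|\le\zeta$. Apdx. F reduces to this case. The curvature and velocity scales of stage $s$ are
$$\Delta=\gamma^2/K=\eta L4^{-s},\qquad w=32\Delta/\gamma .$$

**Step I: discrete dissipation and control of the velocity.** Let $\bar Q_k=(Q_k+Q_{k-1})/2$. The accumulated dissipation is
$$\Gamma_k=2\gamma\sum_{0\le j<k}\bar Q_j^\top\bar Q_j,\qquad\tilde\Gamma_k=2\gamma\sum_{0\le j<k}\bar Q_j\bar Q_j^\top,\qquad\mathcal K_kJ=\tilde\Gamma_kJ+J\Gamma_k .$$

To use Theorem 1 we need a small velocity in operator norm, and a bound through the total energy would lose $\sqrt m$. We show instead that the motion is confined to a narrow window of the spectrum.

Given thresholds $z_\pm$, let $\Pi_+=\mathbf 1_{(z_+,\infty)}(B)$ and $\Pi_-=\mathbf 1_{(-\infty,z_-)}(B)$. With $x_k=\Pi_+X_k$, define the *leak*
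$$\mathcal L^+_k=\gamma^2|x_k|^2+|x_k-x_{k-1}|^2+\langle x_k,Bx_k-x_kP_k\rangle .$$
Define $\mathcal L^-_k$ dually, with $x_k=\Pi_-X_k^\perp$ and last term $\langle x_k,x_kD_k-Bx_k\rangle$.

**Definition 1.** The state at time $k$ is *settled at* $z\in\mathbb R$ if

- (S1) $P_k\preceq z+2\Delta$ and $D_k\succeq z-2\Delta$;
- (S2) $\|Q_{k-1}\|,\|C_k\|\le w/2$;
- (S3) $\mathcal L_k^\pm\le\varepsilon^2w^2/\Lambda$ for the thresholds $z_\pm=z\pm3\Delta$.

**Proposition 1.** There is an absolute constant $\kappa_2$ with the following property. Suppose that a round starts settled. Let $\mathcal A$ be the event that, for all $0\le k\le N$,

$$\|Q_{k-1}\|,\ \|C_k\|\le w,\qquad \|P_k-P_0+\Gamma_k\|,\ \|D_k-D_0-\tilde\Gamma_k\|\le\kappa_2w^2.\tag{6}$$

Fix any $z_+\ge\lambda_{\max}(P_0)+\Delta/2$ and $z_-\le\lambda_{\min}(D_0)-\Delta/2$. With probability $1-O(e^{-\Lambda^2})$, the event $\mathcal A$ holds, $\|Q_{N-1}\|,\|C_N\|\le w/4$, and $\mathcal L_N^\pm\le\varepsilon^2w^2/\Lambda^2$. *Proof is in Apdx. C.*

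**Step II: every unstable direction stiffens.** Denote the size of the most negative curvature by
$$a=-\lambda_{\min}(\mathcal H_0)=\lambda_{\max}(P_0)-\lambda_{\min}(D_0).$$
By Step I, no perturbation grows much faster than the rate determined by $a$. A direction that remained nearly the most unstable would amplify the perturbation $\Xi_0$ at that rate, with a definite sign. Integration by parts shows that this is impossible on a bounded manifold.

**Proposition 2.** There is an absolute constant $\kappa_3\in(0,1]$ with the following property. If a round starts settled and $a\ge\Delta/8$, then every rank-one $G$ with $|G|=1$ satisfies

$$\langle G,(\mathcal H_0+a)G\rangle+\mathbb E\big[\mathbf 1_{\mathcal A}\langle G,\mathcal K_NG\rangle\big]\ge\kappa_3\Delta/\Lambda .\tag{7}$$

*Proof is in Apdx. D.*

**Step III: averaging over all directions.** Inequality (7) can be averaged over an eigenbasis of $\mathcal H_0$ at no cost. This is why the number of unstable directions enters only through its logarithm.

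**Proposition 3.** Let $\theta=\kappa_3\Delta/(2\Lambda^2)$ and $Z=\operatorname{Tr}e^{-\mathcal H/\theta}$. Under the assumptions of Proposition 2,
$$\mathbb E[\mathbf 1_{\mathcal A}Z_N]\le(1-c\Lambda^{-2})Z_0 .$$
*Proof is in Apdx. E.*

Polylogarithmically many rounds therefore reduce the negative curvature by a constant factor. The window can then be narrowed and the friction halved.

### 2.3 Constant hyperparameters do not suffice

For $m=1$, step 3 multiplies the norm of the momentum by $(1+\eta^2|U_{k+\frac12}|^2)^{1/2}$. This is harmless near a solution. Far from one, it supplies more energy than weak friction can remove.

**Theorem 3.** There is an absolute constant $\kappa$ with the following property. Fix $0<\delta\le L$ and any constants $\eta>0$, $\mu\in[0,1)$. Run steps 2 and 3 on $\mathsf{St}(2,1)$ with exact gradients and no perturbation. For some $A$ with $\delta\le\lambda_1-\lambda_2\le L$, at least one of the following holds:

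1. The linearized iteration at the optimum has spectral radius at least $1-\kappa\delta/L$.
2. From a uniformly random $X_0$ and $U_0=0$, with probability greater than $1/5$, the iterates do not converge to an optimum.

*Proof is in Apdx. G.*

## 3 Consequences

### 3.1 Optimality among matrix-vector algorithms

Let $\sigma=0$ and $\mathrm{gap}=\lambda_m-\lambda_{m+1}>\delta$. At the first stage with $\delta_s<\mathrm{gap}$, Theorem 2 gives $|\sin\Theta|\le\varepsilon$ for the principal angles between $X$ and the leading eigenspace. This takes $\tilde O(m\sqrt{L/\mathrm{gap}})$ matrix-vector products and $O(nm)$ memory. Underestimating the gap affects only the logarithms.

Simchowitz, El Alaoui and Recht (2018) construct, for $n\ge\mathrm{poly}(m,1/g)$, random matrices with $L\asymp1$ and gap $\Omega(g)$. On these, every randomized algorithm needs $\Omega(m\log n/\sqrt g)$ matrix-vector products to reach relative objective error $cg$. Theorem 2 matches this up to logarithmic factors, for every $m$.

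### 3.2 Streaming principal component analysis

For $\hat A=xx^\top$ with $|x|\le1$, we may take $\sigma=\sqrt2$. Theorem 2 then uses $\tilde O(\delta^{-2}\varepsilon^{-2})$ samples and only $\tilde O(\delta^{-1/2})$ sequential steps. For $\delta\lesssim1/m$, this sample size matches the worst case of the lower bound of Allen-Zhu and Li (2017), up to logarithms.

For comparison, the stochastic guarantee of De Sa et al. (2017) concerns $m=1$, assumes a warm start, and carries a factor $\sqrt n$. Theorem 2 also allows samples of any rank, under a Frobenius-norm noise bound. Unaccelerated results for such samples were obtained with an eigengap by Huang et al. (2021), and without one for $m=1$ by Gu et al. (2026).

## References

- P. Aguié, M. Even, L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
- K. Ahn, S. Sra. From Nesterov's estimate sequence to Riemannian acceleration. COLT, 2020.
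- F. Alimisis, S. Vary, B. Vandereycken. A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem. arXiv:2406.18433, 2024.
- Z. Allen-Zhu, Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. FOCS, 2017.
- C. Criscitiello, N. Boumal. An accelerated first-order method for non-convex optimization on manifolds. Found. Comput. Math., 2023.
- C. De Sa, B. He, I. Mitliagkas, C. Ré, P. Xu. Accelerated stochastic power iteration. arXiv:1707.02670, 2017.
- Y. Fedorov, B. Jovanović. Continuous and discrete Neumann systems on Stiefel varieties as matrix generalizations of the Jacobi–Mumford systems. arXiv:1503.07053, 2015.
- A. Gu, S. Kumar, K. Tian, C. Yang. Gap-free streaming PCA beyond rank-one updates. arXiv:2609.26508, 2026.
- D. Huang, J. Niles-Weed, R. Ward. Streaming k-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates. COLT, 2021.
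- C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
- L. Kong, M. Tao. Quantitative convergences of Lie group momentum optimizers. NeurIPS, 2024.
- L. Kong, Y. Wang, M. Tao. Momentum Stiefel optimizer, with applications to suitably-orthogonal attention, and optimal transport. ICLR, 2023. arXiv:2205.14173.
- J. Moser. Geometry of quadrics and spectral theory. The Chern Symposium 1979, Springer, 1980.
- C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS, 2015.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
- H. Zhang, S. Sra. An estimate sequence for geodesically convex optimization. COLT, 2018.

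## Appendix

**Notation.** The constants are chosen in the order $\kappa_2,\kappa_3,\kappa_1,\kappa_0$. In Apdx. B–F, $o(1)$ tends to zero as $\kappa_0\to\infty$, uniformly in all other data. The quantities $n,N,1/\varepsilon,1/p,1/\zeta,1/w,1/\Delta$ are all $e^{o(\Lambda)}$. Direct substitution gives

$$w^2\asymp\frac\Delta K,\qquad\frac\gamma N=\frac\Delta\Lambda,\qquad\frac{Nw^2}\gamma=o(1),\qquad\Lambda\sqrt N\zeta=o(w),\qquad\frac{\Lambda^2K\zeta^2}\gamma\le\frac{\varepsilon^2w^2}{\Lambda^3}.\tag{8}$$

Let $\mathcal F_k$ be the information available before step $k$, and $\operatorname{sym}M=(M+M^\top)/2$. We use two published inequalities.

- *Pinelis (1994).* A Hilbert-space martingale with $N$ increments of norm at most $b$ satisfies $\mathbb P(\max_k|M_k-M_0|\ge tb\sqrt N)\le2e^{-t^2/2}$.
- *Golden–Thompson.* For symmetric $M,M'$, $\operatorname{Tr}e^{M+M'}\le\operatorname{Tr}(e^Me^{M'})$.

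### A Proof of Theorem 1

We have $\dot X=X^\perp Q$ and $\dot X^\perp=-XQ^\top$. Therefore
$$\dot Q=-\gamma Q-C,\qquad\dot P=Q^\top C+C^\top Q,\qquad\dot D=-QC^\top-CQ^\top.$$
The terms containing $C$ cancel in the derivatives of $P+Q^\top Q$ and $D-QQ^\top$, leaving the stated identities. ∎

### B An energy inequality

The following lemma will control both the leak and the sensitivity to perturbations.

**Lemma 1.** Suppose that vectors in a Euclidean space satisfy

$$x_{k+1}=(1+\mu)x_k-\mu x_{k-1}-(H_k-a)x_k+r_k+d_k,\tag{9}$$

where $0\le a\le4\Delta$, $\ 0\preceq H_k,H_{k+1}\preceq I$, and
$$\|H_{k+1}-H_k\|\lesssim\gamma w^2,\qquad|r_k|\lesssim w^2(|x_{k-1}|+|x_k|+|x_{k+1}|).$$
Put $u_k=x_k-\mu x_{k-1}$, $\ v_k=x_k-x_{k-1}$, $\ \bar x_k=(x_k+x_{k-1})/2$, $\ q_k=u_k+\mu v_k-H_kx_k$, and
$$\mathcal E_k=|u_k|^2+|v_k|^2+2\langle x_k,H_kx_{k-1}\rangle,\qquad\mathcal D_k=|v_k|^2+\langle\bar x_k,H_k\bar x_k\rangle .$$
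Then
$$\mathcal D_k\asymp|v_k|^2+\langle x_k,H_kx_k\rangle,\quad\mathcal E_k\asymp\gamma^2|x_k|^2+\mathcal D_k,\quad|u_k|^2\le\mathcal E_k,\quad|q_k|^2\lesssim\mathcal E_k,$$
and

$$\mathcal E_{k+1}\le\Big(1+\frac{2a}\gamma+O\Big(\frac{w^2}\gamma\Big)\Big)\mathcal E_k-\frac\gamma2\mathcal D_k+2\langle d_k,q_k\rangle+O(|d_k|^2).\tag{10}$$

*Proof.* The comparisons follow from $0\preceq H_k\preceq I$, from $\gamma x_k=u_k-\mu v_k$, and from
$$\langle x_k,H_kx_{k-1}\rangle=\langle\bar x_k,H_k\bar x_k\rangle-\tfrac14\langle v_k,H_kv_k\rangle.$$

Let $F=ax_k+r_k+d_k$. Both $u_{k+1}-u_k$ and $v_{k+1}-\mu v_k$ equal $F-H_kx_k$. Also,
$$u_k+u_{k+1}+\mu v_k+v_{k+1}=2(x_{k+1}-\mu x_{k-1})=2(q_k+F).$$
Hence
$$\mathcal E_{k+1}-\mathcal E_k=-(1-\mu^2)|v_k|^2-2\gamma\langle x_k,H_kx_{k-1}\rangle+2\langle x_{k+1},(H_{k+1}-H_k)x_k\rangle+2\langle F,q_k+F\rangle .$$

Since $\gamma\le1/4$, the first two terms sum to at most $-\gamma\mathcal D_k$. We have $|x_{k-1}|,|x_k|\lesssim\sqrt{\mathcal E_k}/\gamma$, and (9) gives $|x_{k+1}|\lesssim\sqrt{\mathcal E_k}/\gamma+|d_k|$. Moreover, $a/\gamma\le w\le\gamma$. Thus the third term, $\langle r_k,q_k\rangle$ and $|F|^2$ are each $O(w^2\mathcal E_k/\gamma+|d_k|^2)$. Finally,
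$$2a\langle x_k,q_k\rangle=\frac{2a}\gamma\langle u_k-\mu v_k,\ u_k+\mu v_k-H_kx_k\rangle\le\frac{2a}\gamma\mathcal E_k+O\big(w\sqrt{\mathcal E_k\mathcal D_k}\big).$$
The last error is at most $\frac\gamma2\mathcal D_k+O(w^2\mathcal E_k/\gamma)$. ∎

### C Proof of Proposition 1

Divide each of the four norms in (6) by its claimed bound, and let $\beta_k$ be the largest ratio. It is $\mathcal F_k$-measurable, and $\beta_0\le1/2$. Let
$$\tau=N\wedge\min\{k:\beta_k\ge2\}.$$
For $k<\tau$, equation (5) gives $\|Q_k\|\le5w$. Then (4) and $\|B\|\le1$ give $\|C_{k+1}\|\lesssim w$. Consequently,

$$Q_k=\mu Q_{k-1}-C_k+\nu_k+O(w^3)\qquad(k<\tau),\tag{11}$$

where $|\nu_k|\le2\zeta$ and $\mathbb E[\nu_k\mid\mathcal F_k]=0$. All martingales below are stopped at $\tau$. "With high probability" means with probability $1-O(e^{-\Lambda^2})$.

**Dissipation.** Multiply (4) on the left by $\mathsf O_k^\top B$ and compare upper-left blocks. This gives
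$$S_kP_{k+1}-P_kS_k=C_k^\top Q_k+Q_k^\top C_{k+1}.$$
Taking symmetric parts and using $S_k=I+O(w^2)$ yields
$$P_{k+1}-P_k=\operatorname{sym}\big(Q_k^\top(C_k+C_{k+1})\big)+O(w^4).$$
Sum and regroup by $C_j$. For $k\le\tau$,
$$P_k-P_0=2\sum_{j<k}\operatorname{sym}(\bar Q_j^\top C_j)+O(w^2).$$

By (11),
$$C_j=-\gamma\bar Q_j-\tfrac{1+\mu}2(Q_j-Q_{j-1})+\nu_j+O(w^3).$$
The first term contributes $-\Gamma_k$. The second telescopes to $O(w^2)$, because
$$2\operatorname{sym}\big(\bar Q_j^\top(Q_j-Q_{j-1})\big)=Q_j^\top Q_j-Q_{j-1}^\top Q_{j-1}.$$
For the third, (11) shows that $\bar Q_j$ differs by $O(\zeta+w^3)$ from an $\mathcal F_j$-measurable matrix of norm $O(w)$. By Pinelis's inequality, with high probability the last two terms contribute
$$O(\Lambda\sqrt Nw\zeta+N\zeta^2+Nw^4)=o(w^2).$$

Thus $P_k=P_0-\Gamma_k+O(w^2)$ for all $k\le\tau$, and dually $D_k=D_0+\tilde\Gamma_k+O(w^2)$. The implied constant does not depend on $\kappa_2$, and we take it as $\kappa_2$. Note also that $\|\Gamma_k\|,\|\tilde\Gamma_k\|\lesssim\gamma Nw^2=o(1)$ for $k\le\tau$, deterministically.

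**Decay of the leak.** Equations (2) and (4) give

$$X_k^\perp Q_k=X_{k+1}-X_kS_k,\quad X_k^\perp Q_{k-1}=X_kS_{k-1}-X_{k-1},\quad X_k^\perp C_k=BX_k-X_kP_k.\tag{12}$$

Multiply (5) by $\Pi_+X_k^\perp$. For $k<\tau$, the sequence $x_k=\Pi_+X_k$ then satisfies (9) with
$$a=0,\qquad d_k=\Pi_+X_k^\perp\nu_k,\qquad H_kx=Bx-x(P_0-\Gamma_k).$$
On $\{x:\Pi_+x=x\}$ we have $\Delta/2\preceq H_k\preceq I$, so $\mathcal E_k\lesssim K\mathcal D_k$. Since $w^2/\gamma=o(\gamma/K)$, Lemma 1 gives, for some $\alpha\asymp\gamma/K$,
$$\mathcal E_{k+1}\le(1-2\alpha)\mathcal E_k+2\langle d_k,q_k\rangle+O(\zeta^2).$$

Let $t=c\alpha/\zeta^2$ with $c$ small, and $g_k=\mathbb E[\mathbf 1_{k\le\tau}e^{t\mathcal E_k}]$. Hoeffding's lemma bounds the conditional expectation of $e^{2t\langle d_k,q_k\rangle}$ by $e^{\alpha t\mathcal E_k}$. Jensen's inequality then gives $g_{k+1}\le e^{O(\alpha)}g_k^{1-\alpha}$, and so
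$$\log g_k\le(1-\alpha)^kt\mathcal E_0+O(1).$$
By Markov's inequality and a union bound, with high probability $\mathcal E_k\le e^{-\alpha k}\mathcal E_0+2\Lambda^2/t$ for all $k\le\tau$.

By the dissipation estimate, $x\mapsto Bx-xP_k$ differs from $H_k$ by $O(w^2)=o(\Delta)$. Hence $\mathcal L_k^+\asymp\mathcal E_k$. Using (8) and duality, with high probability

$$\mathcal L_k^\pm\lesssim e^{-\alpha k}\mathcal L_0^\pm+\varepsilon^2w^2/\Lambda^3\qquad(k\le\tau).\tag{13}$$

**The velocity.** Suppose that the round starts settled at $z$. Apply (13) with $z_\pm=z\pm3\Delta$. By (S3), $\mathcal L_k^\pm=o(w^2)$ for $k\le\tau$. Define the skew-symmetric matrices
$$M_k=\mathsf O_k\Omega(Q_{k-1})\mathsf O_k^\top,\qquad T_k=\mathsf O_k\Omega(C_k)\mathsf O_k^\top=[B-z,\ X_kX_k^\top].$$
By (12),
$$\|\Pi_+M_k\|\le|x_kS_{k-1}-x_{k-1}|+|x_k|\,\|Q_{k-1}\|,\qquad\|\Pi_+T_k\|\le|Bx_k-x_kP_k|+|x_k|\,\|C_k\|.$$
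Both are $O\big((\mathcal L_k^+)^{1/2}\big)=o(w)$, and the same holds for $\Pi_-$ by duality. Put $\Pi_0=I-\Pi_+-\Pi_-$. Since $\|\Pi_0(B-z)\|\le3\Delta$, we obtain
$$\|\Pi_0T_k\Pi_0\|\le6\Delta,\qquad\|C_k\|\le6\Delta+o(w)\le w/4,\qquad\|Q_{k-1}\|\le\|\Pi_0M_k\Pi_0\|+o(w).$$

Since $\Phi(Q)$ commutes with $\Omega(Q)$, we also have $M_{k+1}=\mathsf O_k\Omega(Q_k)\mathsf O_k^\top$. Thus (11) reads
$$M_{k+1}=\mu M_k-T_k+\mathsf O_k\Omega(\nu_k)\mathsf O_k^\top+O(w^3).$$
Compress by $\Pi_0$ and unroll. By Abel summation, the weighted sum of the noise terms is at most twice their largest partial sum. With high probability it is therefore $O(\Lambda\sqrt N\zeta)=o(w)$. Since $6\Delta/\gamma=3w/16$,
$$\|Q_{k-1}\|\le\mu^kw/2+3w/16+o(w)\qquad(k\le\tau).$$

We have shown that $\beta_k\le1$ for all $k\le\tau$. Hence $\tau=N$ and $\mathcal A$ holds. As $\mu^N=o(1)$, we get $\|Q_{N-1}\|\le w/4$.

Finally, apply (13) to the thresholds in the statement. Since $\mathcal L_0^\pm\lesssim n$ and $\alpha N\asymp\Lambda$, it gives $\mathcal L_N^\pm\le\varepsilon^2w^2/\Lambda^2$. ∎

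### D Proof of Proposition 2

Keep $\beta_k$ and $\tau$ from Apdx. C. By (S1), $a\le4\Delta$. Write $G=\tilde yy^\top$ with unit vectors $\tilde y,y$, and set
$$H_k=\mathcal H_0+a+\mathcal K_k,\qquad h=\langle G,H_\tau G\rangle,\qquad\omega=(N\,\mathbb Eh/\gamma)^{1/2},\qquad\rho=1+a/\gamma .$$
Then $0\preceq H_0\preceq\dots\preceq H_\tau\preceq I$. We will show that $\omega\gtrsim1$.

**The Jacobi equation.** The matrix $\xi=X_0^{\perp\top}\Xi_0$ is uniform in the ball of radius $\zeta$. For fixed $E_0,\dots,E_{N-1}$, the round depends smoothly on $\xi$. Let $\partial$ be the derivative with respect to $\xi$ in direction $G$, and write
$$\mathsf O_k^\top\partial\mathsf O_k=\Omega(J_k)+\Upsilon_k,$$
with $\Upsilon_k$ block diagonal. Here $J_0=0$, $\Upsilon_0=0$, $|J_1-G|\lesssim w^2$ and $|\Upsilon_1|\lesssim w$.

Fix $1\le k<\tau$. Equation (4), and equation (5) at step $k$, are invariant under
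$$\mathsf O_j\mapsto\mathsf O_j\operatorname{diag}(g,\tilde g),\qquad Q_j\mapsto\tilde g^\top Q_jg,$$
for orthogonal $g,\tilde g$. Let $g,\tilde g$ depend on $\xi$ and equal the identity at the point considered. This preserves every $J_j$ and adds the same matrix to every $\Upsilon_j$. We may therefore compute with $\Upsilon_k=0$.

Then $\partial C_k=\mathcal H_kJ_k$. The matrix $d_k:=\partial\nu_k$ is the same expression with $-E_k$ in place of $B$. In particular, $|d_k|\le2\zeta|J_k|$ and $\mathbb E[d_k\mid\mathcal F_k]=0$.

Differentiating (4) gives
$$J_{k+1}=\tilde S_kJ_kS_k+Q_kJ_k^\top Q_k+\tilde S_k\,\partial Q_k-Q_k\,\partial S_k .$$
Since $|\partial S_k|,|\partial\tilde S_k|\lesssim w|\partial Q_k|$, this identity and the corresponding diagonal blocks yield

$$|\partial Q_k-(J_{k+1}-J_k)|\lesssim w^2(|J_k|+|J_{k+1}|),\qquad|\Upsilon_{k+1}-\Upsilon_k|\lesssim|J_k|+|J_{k+1}|.\tag{14}$$

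Likewise, $\mathsf O_{k-1}=\mathsf O_k\Phi(-Q_{k-1})$ gives
$$|\partial Q_{k-1}-(J_k-J_{k-1})|\lesssim w^2(|J_{k-1}|+|J_k|).$$
Now differentiate (5), and use $\mathcal H_k=H_k-a+O(w^2)$. It follows that $x_k=J_k$ satisfies (9) for $1\le k<\tau$. We adopt the notation of Lemma 1 for this sequence.

**An upper bound on growth.** We have $\mathcal E_1\le3$ and $|d_k|^2\lesssim\zeta^2\mathcal E_k/\gamma^2\le w^2\mathcal E_k/\gamma$. Divide (10) by $\rho^{2k+2}$, stop at $\tau$, and take expectations. Since $Nw^2/\gamma=o(1)$, iteration gives

$$\mathbb E\big[\rho^{-2(k\wedge\tau)}\mathcal E_{k\wedge\tau}\big]\lesssim1\quad(1\le k\le N),\qquad\mathbb E\sum_{1\le k<\tau}\rho^{-2k}\mathcal D_k\lesssim\frac1\gamma .\tag{15}$$

In particular, there is a deterministic even $\ell\in[N/2,N)$ such that

$$\mathbb E\big[\mathbf 1_{\ell<\tau}\,\rho^{-2\ell}|v_\ell|^2\big]\lesssim1/(\gamma N)=o(1).\tag{16}$$

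**A lower bound on growth.** Rewrite (9) as
$$u_{k+1}=\rho u_k-(a\mu/\gamma)v_k-H_kJ_k+r_k+d_k .$$
Pair this with $\rho^{-k-1}G$, sum over $1\le k<\ell\wedge\tau$, and take expectations. The terms $d_k$ vanish. Since $0\preceq H_k\preceq H_\tau$, Cauchy–Schwarz gives $|\langle G,H_kJ_k\rangle|\lesssim\sqrt{h\mathcal D_k}$. Also $a/\gamma\le w$ and $|r_k|\lesssim w^2\sqrt{\mathcal E_k}/\gamma$.

By (15) and Cauchy–Schwarz, these error terms total $O(\omega+\sqrt{Nw^2/\gamma})$. Therefore
$$\mathbb E\big[\rho^{-(\ell\wedge\tau)}\langle G,u_{\ell\wedge\tau}\rangle\big]\ge1-o(1)-O(\omega).$$
The complement of $\mathcal A$ contributes $o(1)$, by (15) and Proposition 1. On $\mathcal A$ we have $\tau=N$. Using $u_\ell=\gamma J_\ell+\mu v_\ell$ and (16), we conclude that

$$\gamma\rho^{-\ell}\,\mathbb E\big[\mathbf 1_{\mathcal A}\langle G,J_\ell\rangle\big]\ge1-o(1)-O(\omega).\tag{17}$$

**A bounded observable.** Let
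$$\varphi=(X_0^\perp\tilde y)^\top X_\ell X_\ell^\top(X_0y),\qquad|\varphi|\le1.$$
Since $\partial(X_\ell X_\ell^\top)=X_\ell^\perp J_\ell X_\ell^\top+X_\ell J_\ell^\top X_\ell^{\perp\top}$,
$$|\partial\varphi-\langle G,J_\ell\rangle|\le|J_\ell|\big(|(X_\ell-X_0)y|+|(X_\ell^\perp-X_0^\perp)\tilde y|\big).$$
On $\mathcal A$, (12) gives $X_{k+1}-X_{k-1}=2X_k^\perp\bar Q_k+O(w^2)$. Sum over odd $k<\ell$ and use $y^\top\Gamma_Ny\le h$:
$$|(X_\ell-X_0)y|\lesssim\sum_{k<N}|\bar Q_ky|+Nw^2\lesssim\sqrt{Nh/\gamma}+o(1).$$
The dual bound holds for $\tilde y$. By (15), $\mathbb E[\mathbf 1_{\mathcal A}|J_\ell|^2]\lesssim\rho^{2\ell}/\gamma^2$. Hence Cauchy–Schwarz and (17) give

$$\gamma\rho^{-\ell}\,\mathbb E[\mathbf 1_{\mathcal A}\,\partial\varphi]\ge1-o(1)-O(\omega).\tag{18}$$

**Integration by parts.** Let $\beta=\max_{k\le N}\beta_k$, so that $\mathcal A=\{\beta\le1\}$, and let $\chi=\min\{1,(2-\beta)_+\}$. For fixed $(E_k)$, the function $\chi\varphi$ is Lipschitz in $\xi$ and bounded by $1$. The divergence theorem on the ball, whose dimension is at most $n^2$, gives
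$$|\mathbb E\,\partial(\chi\varphi)|\le n^2/\zeta .$$

Almost everywhere, $\partial(\chi\varphi)$ equals $\partial\varphi$ on $\mathcal A$ and vanishes on $\{\beta\ge2\}$. On the remaining event $\{1<\beta<2\}$ we have $\tau=N$. Since $Q_k=X_k^{\perp\top}X_{k+1}$, both $\beta$ and $\varphi$ are $O(N/w^2)$-Lipschitz functions of the frames. By (14), on this event
$$|\partial(\chi\varphi)|\le e^{\Lambda}\sum_{k\le N}|J_k|.$$
The event has probability $O(e^{-\Lambda^2})$, and $\rho^N\le e^{4\Lambda}$. By (15) and Cauchy–Schwarz, its contribution is at most $e^{O(\Lambda)-\Lambda^2/2}\le1$.

Thus $\mathbb E[\mathbf 1_{\mathcal A}\partial\varphi]\le n^2/\zeta+1=e^{o(\Lambda)}$. On the other hand, $a\ge\Delta/8$ gives $\rho^\ell\ge e^{Na/(4\gamma)}\ge e^{\Lambda/32}$. The left side of (18) is therefore at most $o(1)$, which forces $\omega\gtrsim1$.

This means that $\mathbb Eh\gtrsim\gamma/N=\Delta/\Lambda$. Since $h\le1$ and $\mathbb P(\mathcal A^c)=o(\Delta/\Lambda)$, also $\mathbb E[\mathbf 1_{\mathcal A}h]\gtrsim\Delta/\Lambda$. This implies (7). ∎

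### E Proof of Proposition 3

The eigenvectors of $D_0$ and $P_0$ give an orthonormal eigenbasis $(G_i)$ of $\mathcal H_0$ consisting of rank-one matrices. Write the eigenvalues as $h_i-a$, so that $\min_ih_i=0$. Let $\pi_i$ be the probability weights proportional to $e^{-h_i/\theta}$. Since $h_i/\theta\le\log(1/\pi_i)$,
$$\sum_i\pi_ih_i\le\theta\log(n^2)\le\theta\Lambda=\frac{\kappa_3\Delta}{2\Lambda}.$$
Averaging (7) gives
$$\sum_i\pi_i\,\mathbb E\big[\mathbf 1_{\mathcal A}\langle G_i,\mathcal K_NG_i\rangle\big]\ge\frac{\kappa_3\Delta}{2\Lambda}.$$

On $\mathcal A$ we have
$$\mathcal H_N\succeq\mathcal H_0+\mathcal K_N-2\kappa_2w^2,\qquad0\preceq\mathcal K_N\preceq M:=4\gamma Nw^2=4096\Lambda\Delta.$$
As $M\ge\theta$, convexity of the exponential gives $e^{-\mathcal K_N/\theta}\preceq I-\mathcal K_N/(2M)$. By the Golden–Thompson inequality, on $\mathcal A$,
$$Z_N\le e^{2\kappa_2w^2/\theta}Z_0\Big(1-\frac1{2M}\sum_i\pi_i\langle G_i,\mathcal K_NG_i\rangle\Big).$$
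Take expectations and note that $w^2/\theta\lesssim\Lambda^2/K=\Lambda^{-3}$. ∎

### F Proof of Theorem 2

**Reduction to bounded noise.** By Pinelis's inequality and the batch size, $\mathbb P(|E_k|\ge t\zeta)\le2e^{-2\Lambda^2t^2}$. Hence the truncation $E_k\mathbf 1_{|E_k|\le\zeta}$ has a mean $\bar E$ with $|\bar E|\le\zeta e^{-\Lambda^2}$. If $\bar E\ne0$, independently replace the truncation by $-\zeta\bar E/|\bar E|$ with probability $|\bar E|/(\zeta+|\bar E|)$.

The resulting matrices are symmetric, independent, centered and bounded by $\zeta$. Each equals $E_k$ with probability $1-O(e^{-\Lambda^2})$. We analyze the algorithm with these matrices.

**One stage.** Call a state *ready* if it is settled at some $z$ and moreover $P\preceq z+\Delta$ and $D\succeq z-\Delta$. The initial state is ready for stage $0$ with $z=0$, because $0\preceq B\preceq\Delta$, $Q_{-1}=0$ and $\Pi_\pm=0$.

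Suppose that a stage starts ready. Call a round *successful* if the conclusions of Proposition 1 hold with $z_\pm=z\pm3\Delta$. A successful round raises $\lambda_{\max}(P)$ and lowers $\lambda_{\min}(D)$ by at most $\kappa_2w^2$ each. Since $R\kappa_2w^2=o(\Delta)$, the state remains settled at $z$ as long as the rounds are successful.

Let $\mathcal B_r$ be the event that the first $r$ rounds are successful and that $-\lambda_{\min}(\mathcal H)\ge\Delta/8$ after $0,1,\dots,r$ rounds. On $\mathcal B_r$, the current value of $Z$ is at least $1$. Initially, $Z\le n^2e^{2\Delta/\theta}=e^{O(\Lambda^2)}$. Proposition 3 gives, for a sufficiently large absolute $\kappa_1$,
$$\mathbb P(\mathcal B_{R-1})\le(1-c\Lambda^{-2})^{R-1}e^{O(\Lambda^2)}\le e^{-\Lambda^2}.$$

So, except with probability $O(Re^{-\Lambda^2})$, the last round starts settled with $a\le\Delta/8+o(\Delta)\le\Delta/4$. At that time put $z'=\frac12(\lambda_{\max}(P)+\lambda_{\min}(D))$. Then $P\preceq z'+\Delta/8$ and $D\succeq z'-\Delta/8$.

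Apply Proposition 1 to the last round with $z_\pm=z'\pm3\Delta/4$. Its conclusions show that the final state is ready at $z'$ for the next parameters $(\gamma/2,\Delta/4,w/2)$.

The whole run has $e^{o(\Lambda)}$ iterations, so all the failure probabilities sum to at most $p$.

**Accuracy of a ready state.** After $s$ stages the state is ready with $\Delta=\eta\delta_s/6$. By (S3), $|\Pi_+X|,|\Pi_-X^\perp|\le\varepsilon$. Let $b_i=\eta(\lambda_1-\lambda_i)$, and let $\Pi_{[i]}$ project onto the first $i$ eigenvectors.

If $b_m\ge z-3\Delta$, then $\mathbf 1_{(b_m+6\Delta,\infty)}(B)\preceq\Pi_+$. Otherwise $\Pi_{[m]}\preceq\Pi_-$, and $|(I-\Pi_{[m]})X|=|\Pi_{[m]}X^\perp|\le\varepsilon$. Either way, the first bound in part 2 follows. The second is dual.

For part 1, the upper bound is Cauchy interlacing. It remains to show that the $i$-th smallest eigenvalue of $P$ is at most $b_i+6\Delta$. If $b_i\ge z-3\Delta$, this follows from $P\preceq z+\Delta$.

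Otherwise, put $x=\Pi_{[i]}X^\perp$ and $F=\Pi_{[i]}(b_i-B)\succeq0$, and note that $D\succeq b_i$ and $\Pi_{[i]}\preceq\Pi_-$. For a unit vector $v$ in the range of $\Pi_{[i]}$, let $t=x^\top v$ and $v'=XX^\top v=v-X^\perp t$. Then
$$\begin{aligned}v'^\top(B-b_i)v'&=-v^\top Fv+2v^\top Fxt+t^\top(D-b_i)t\\&\le t^\top x^\top Fxt+v^\top x(D-b_i)x^\top v\\&\le\operatorname{Tr}(x^\top Fx)+\operatorname{Tr}\big(x(D-b_i)x^\top\big)=\langle x,xD-Bx\rangle\le\mathcal L^- .\end{aligned}$$
Also $|v'|^2\ge1-\varepsilon^2\ge\frac12$. Thus the range of $X$ contains an $i$-dimensional subspace on which the Rayleigh quotient of $B$ is at most $b_i+2\mathcal L^-\le b_i+\Delta$. The min–max principle proves part 1.

**Cost.** A stage uses $RN=O(\Lambda^{10}/\gamma)$ iterations, each with $O\big(1+\Lambda^{12}\sigma^2/(L^2\varepsilon^2\gamma^3)\big)$ samples. Summing the geometric series gives the stated bounds. ∎

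### G Proof of Theorem 3

Let $A=\operatorname{diag}(\lambda,0)$, $h=\eta\lambda$, $\gamma=1-\mu$ and $X_k=(\cos\vartheta_k,\sin\vartheta_k)^\top$. Then
$$P_k=h\sin^2\vartheta_k,\qquad C_k=h\sin\vartheta_k\cos\vartheta_k,\qquad\vartheta_{k+1}=\vartheta_k+\arctan W_k.$$
Equation (5) becomes

$$W_k=W_{k-1}+g_{k-1}-C_k,\qquad g_k=W_k\big(\mu\sqrt{1+W_k^2}-1\big),\qquad W_{-1}=0.\tag{19}$$

**The linearization.** At the optimum, the characteristic polynomial is $r^2-(1+\mu-h)r+\mu$. For $h>4$, it has a root below $-1$.

For every $h$, the spectral radius is at least $1-4h/\gamma$. Indeed, the substitution $r=1-x$ gives $x^2-(\gamma+h)x+h$, which has a root in $(0,2h/\gamma]$ when $h\le\gamma^2/4$. When $h>\gamma^2/4$, the radius is at least $\sqrt\mu\ge1-\gamma\ge1-4h/\gamma$.

Let $c_*$ be a small absolute constant and $\kappa=4/c_*^2$. Alternative 1 is trivial if $\delta>c_*L$. It holds with $\lambda=L$ if $\eta L>4$, and with $\lambda=\delta$ if $\gamma\ge c_*^2\eta L$.

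In the remaining case take $\lambda=c_*L$, so that $h\le4c_*$ and $\gamma\le c_*h$. Below, $o(\cdot)$ refers to $c_*\to0$.

**Failure to converge.** The event $\sin^2\vartheta_0\ge0.9$ has probability $\frac2\pi\arcsin\sqrt{0.1}>\frac15$. Suppose that it occurs and that the iterates converge to an optimum. Then $W_k\to0$ and $P_k\to0$.

If ever $|W_{k-1}|\ge2h^{1/3}$, then (19) gives $|W_k|\ge|W_{k-1}|+h$, and $W_k$ diverges. So $|W_k|<2h^{1/3}$ for all $k$. It follows that $g_k$ and $W_k-W_{k-1}$ are $O(h)$.

Define $e_k=P_k+W_kW_{k-1}=P_k+W_k^2+o(h)$. The trigonometric identity $P_{k+1}-P_k=W_k(C_k+C_{k+1})$ and (19) give
$$e_{k+1}-e_k=W_k(g_{k-1}+g_k)=o(h).$$
Since $e_0\ge0.9h$ and $e_k\to0$, there is an interval of times on which $e_k\in[0.7h,0.9h]$ and across which $e_k$ falls by at least $0.1h$. On this interval, $|W_k|\lesssim\sqrt h$ and $g_k=W_k^3/2+o(h^{3/2})$. Therefore
$$e_{k+1}-e_k=W_k^4+o(h^2),\qquad W_k-W_{k-1}=-C_k+o(h).$$

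While $W_k^2\le0.1h$, we have $P_k/h\in[0.59,0.91]$, so $|C_k|\ge h/4$. Moreover, $C_k$ keeps its sign, because it changes by $o(h)$ per step. Thus $W_k^2$ exceeds $0.1h$ within $4h^{-1/2}$ steps. Since $|W_k-W_{k-1}|\le h$, we then have $|W_k|\ge0.2\sqrt h$ for the next $\lfloor0.1h^{-1/2}\rfloor$ steps.

Consequently, every block of $\lceil5h^{-1/2}\rceil$ steps in the interval raises $e_k$ by at least $ch^{3/2}-o(h^{3/2})>0$. A final incomplete block lowers it by at most $o(h^{3/2})$. This contradicts the fall of $0.1h$, and proves alternative 2. ∎
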